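\documentclass{llncs}
\usepackage{latexsym}

\newcommand{\n}{\mbox{{\bf not}}}
\newcommand{\lar}{\leftarrow}
\newcommand{\ty}[2]{\langle #1,#2\rangle}
\newcommand{\PN}{{\cal P}^{-}}

\title{Stable models of 2-programs without dual clauses: worst-case bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study how many stable models a logic program with $n$ atoms can have
if its clauses have at most two literals and no two of them are dual,
that is, of the form $a\lar\n(b)$ and $b\lar\n(a)$. We prove the bound
$2^{n/3}$, show that it is attained when $3$ divides $n$, and match it
by an algorithm, up to a polynomial factor. For purely negative programs
of this kind we lower the best known bound from $1.2321^n$ to
$4^{n/7}<1.2191^n$. If, in addition, every $k$ atoms span at most $2k$
clauses, we obtain the optimal bound $3^{n/6}$. Finally, we construct
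purely negative 2-programs that have at least $1.076^n$ stable models
and no dependency cycle shorter than $\frac13\log_2 n$.
\end{abstract}

\section{Introduction}
\label{intro}

Under the semantics of Gelfond and Lifschitz \cite{gl88}, a propositional
logic program may have exponentially many stable models. Their largest
possible number limits the speed of every algorithm that lists them. In
this paper, we study that number for {\em 2-programs}, whose clauses have
at most two literals, the head included. We write $n$ for the number of
atoms of a program and $m$ for its size. The notation $O^*$ hides factors
polynomial in $m$.

Lonc and Truszczy\'nski \cite{lt02} proved that the maximum for
2-programs is $\Theta(3^{n/3})$. Their extremal programs consist of
{\em dual pairs} of clauses, $a\lar\n(b)$ and $b\lar\n(a)$ with
$a\neq b$. They also considered the class of definite purely negative
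2-programs without dual pairs, which we denote by $\PN$. For that class
they proved the upper bound $O(1.23651^n)$ and gave programs with
$3^{n/6}\approx 1.20094^n$ stable models. They left the gap open.

Stable models of programs in $\PN$ correspond to kernels of oriented
graphs (see \cite{dmp97} for connections of this kind), and so to stable
extensions of argumentation frameworks without mutual attacks. Gaspers
and Li \cite{gl19} showed that such frameworks have at most $1.2321^n$
preferred extensions. Since stable extensions are preferred, this bound
applies to $\PN$. To our knowledge it is the best one so far. For
programs without dual pairs that may have positive bodies, we know of no
earlier bound exponentially below $3^{n/3}$.

Our first result settles the latter case. A 2-program without dual pairs
has at most $2^{n/3}\approx 1.25992^n$ stable models, they can be listed
in time $O^*(2^{n/3})$, and the base cannot be lowered. In particular,
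the bounds of \cite{lt02,gl19} do not survive the addition of positive
bodies. More generally, with $d$ dual pairs the bound is $2^{(n+d)/3}$.
It is attained whenever $n-2d$ is a nonnegative multiple of $3$.

For the class $\PN$ we prove the bound $4^{n/7}<1.2191^n$, again with a
corresponding algorithm. We then show that the programs of \cite{lt02}
are extremal among {\em sparse} programs in $\PN$, those in which every
$k$ atoms span at most $2k$ clauses. These include all programs in $\PN$
in which each atom heads at most two clauses. We do not determine the
maximum for the whole of $\PN$.

A dual pair is a cycle of length two in the dependency graph. One might
hope that forbidding longer and longer cycles drives the base of the
exponent to $1$. Our last result shows that it does not. For every large
$n$ there is a program in $\PN$ with at least $1.076^n$ stable models and
no cycle shorter than $\frac13\log_2 n$.

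\section{Preliminaries}
\label{prel}

We use the terminology of \cite{lt02}. A program is {\em definite} if it
has no constraints, and {\em purely negative} if no atom occurs
non-negated in a body. Its {\em dependency graph} has an arc $u\to v$
whenever $u$ occurs in the body of a clause with the head $v$. A model is
{\em supported} if each of its atoms heads a clause whose body is true.
Stable models are supported.

Until Section \ref{girth}, a {\em graph} is a directed graph without
loops, with at most one arc between any two vertices, in which each arc
is positive or negative. A graph is {\em negative} if all its arcs are.
By $N(v)$ we denote the set of all in- and out-neighbors of $v$. We set
$N[v]=N(v)\cup\{v\}$ and $\deg v=|N(v)|$. A {\em source} has no
in-neighbor and a {\em sink} has no out-neighbor.

Let $K$ be a set of vertices. Given an arc $u\to v$, we say that $u$
{\em blocks} $v$ if the arc is negative and $u\in K$, or if it is
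positive and $u\notin K$. We call $K$ a {\em kernel} if it consists
precisely of the vertices that are not blocked. In a negative graph, this
means that $K$ is independent and contains an in-neighbor of every other
vertex. In general, kernels are the fixed points of an AND-NOT network.
Their maximum number when 2-cycles are allowed was studied in
\cite{ars14}.

\begin{proposition}
\label{transl}
Given a 2-program $P$ without dual pairs, one can construct in polynomial
time a graph $D$ with at most $n$ vertices, and a polynomial-time map
under which every stable model of $P$ is the image of a kernel of $D$. If
$P\in\PN$, then $D$ is negative and is a subgraph of the dependency graph
of $P$.
\end{proposition}
Proof: We delete all constraints and all clauses $a\lar a$ and
$a\lar\n(a)$. No stable model is lost \cite[Proposition 1]{lt02}.

Next, we consider the strong components of the digraph formed by the
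clauses $x\lar y$. We replace each component $C$ with $|C|\geq2$ by two
new atoms $c$ and $c'$. To do so, we delete the clauses with both atoms in
$C$, replace atoms of $C$ by $c$ in heads and by $c'$ in bodies, and add
$c'\lar c$. In a stable model $M$, all atoms of $C$ have the same truth
value. Giving that value to $c$ and $c'$ yields a model of the new
program. This model is supported. Indeed, if $C\subseteq M$, then the
first atom of $C$ derived from the reduct is derived by a clause whose
body does not mention $C$. The new program has no dual pair and no pair
$x\lar y$, $y\lar x$.

Thus, if two clauses are built of the same two atoms, then one is
$x\lar y$ and the other is $x\lar\n(y)$ or $y\lar\n(x)$. In that case $x$
is true in every model. Let $F$ be the set of all such atoms $x$ and all
facts, closed under the clauses of the form $x\lar y$. The vertices of
$D$ are the atoms outside $F$. Among them, a clause $v\lar u$ gives a
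positive arc $u\to v$, and a clause $v\lar\n(u)$ gives a negative one.

Every model contains $F$, and falsifies each body that mentions $F$ and
belongs to a clause with the head outside $F$. Hence, the false atoms of
a supported model form a kernel of $D$. They determine $M$.
\hfill$\Box$

\section{Branches and their costs}
\label{branch}

We use a variant of the complete collections of \cite{lt02}. As in
\cite{gl19}, we also allow sinks to be removed. We fix $\lambda>1$ and
write $w_i=\lambda^{-i}$.

The {\em value} of a vertex is ``in $K$'' or ``not in $K$''. A
{\em branch} is a sequence of steps of the following two kinds:
\begin{enumerate}
\item fix values on a set $R$, so that no vertex of $R$ blocks a
remaining vertex outside $R$, and delete $R$;
\item delete a sink.
\end{enumerate}
A kernel {\em follows} a branch if it agrees with all the fixed values.
Its restriction to the remaining graph is then a kernel of that graph.
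The kernel can be recovered from this restriction, since the value of a
sink is determined by its in-neighbors.

A branch that deletes $i$ vertices has {\em cost} $w_i$. A condition on
$K$ {\em costs at most $c$} if there is a family of branches of total
cost at most $c$, each deleting some vertex, such that every kernel
satisfying the condition follows one of them. Such a family for all
kernels is a {\em cover}. A cover has {\em shape} $(i_1,\ldots,i_k)$ if
its branches delete at least $i_1,\ldots,i_k$ vertices, in some order.

A condition that determines the values of $i$ vertices costs at most
$w_i$. Indeed, we keep adding vertices blocked by those already
determined, and then make a step of the first kind. If a contradiction
arises, the branch is dropped. Since a source belongs to every kernel, a
graph with a source or a sink has a cover of cost at most $w_1$.

\begin{proposition}
\label{rec}
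Suppose that every nonempty graph in a class closed under vertex deletion
has a cover of cost at most $1$. Then a graph in the class with $n$
vertices has at most $\lambda^n$ kernels. If the covers can be found in
polynomial time, the kernels can be listed in time $\lambda^n n^{O(1)}$.
\end{proposition}
Proof: We apply the covers recursively. The search tree has depth at most
$n$. By induction it has at most $\lambda^n$ leaves, since
$\sum_j\lambda^{n-i_j}\leq\lambda^n$ whenever $\sum_j w_{i_j}\leq1$. Each
leaf yields at most one candidate, and every kernel is among the
candidates. \hfill$\Box$

\section{2-programs without dual clauses}
\label{signed}

In this section we prove the following theorem.

\begin{theorem}
\label{main1}
A 2-program with $n$ atoms and $d$ dual pairs has at most $2^{(n+d)/3}$
stable models, and they can be listed in time $O^*(2^{(n+d)/3})$. The
bound is attained whenever $n-2d$ is a nonnegative multiple of $3$.
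\end{theorem}

In each dual pair we replace $b\lar\n(a)$ by $b\lar c$ and $c\lar\n(a)$,
where $c$ is a new atom. Every stable model extends to a stable model of
the new program, which has $n+d$ atoms and no dual pair. So, by
Propositions \ref{transl} and \ref{rec}, it suffices to find a cover of
cost at most $1$ in each nonempty graph $D$, for $\lambda=2^{1/3}$. The
following shapes have cost at most $1$:
\[
(1,7),\quad (2,5),\quad (3,3),\quad (4,5,6),\quad (5,5,5).
\]

We may assume that $D$ has no source and no sink. The condition $v\in K$
determines all in-neighbors and all negative out-neighbors of $v$. The
condition $v\notin K$ determines all positive out-neighbors. Thus,
\begin{equation}
\label{either}
\mbox{each neighbor of $v$ is determined by one of the two values of $v$.}
\end{equation}
Moreover, if $u$ is the only in-neighbor of $v$, then the values of $u$
and $v$ determine each other.

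\smallskip\noindent
{\bf Case 1.} Some vertex $v$ has exactly one in-neighbor, $u$. We branch
on the value of $u$. If $u$ has one in-neighbor, the shape is $(3,3)$. If
it has at least three, the shape is $(2,5)$. So, let $t_1$ and $t_2$ be
all its in-neighbors, and let $R=\{u,v,t_1,t_2\}$.

The condition $u\in K$ determines $R$, and $u\notin K$ determines $u$ and
$v$. If either branch can delete one more vertex, we get the shape
$(2,5)$ or $(3,4)$. We assume that neither can. This has two
consequences. First, $u\notin K$ leaves the graph $H=D-\{u,v\}$, which
has no source and no sink. Second, the value of $t_i$ that does not block
$u$ determines no neighbor outside $R$. Let $e_i$ be the number of
neighbors of $t_i$ outside $R$. By (\ref{either}), they are all
determined when $t_i$ blocks $u$.

\noindent
{\bf Subcase 1a.} The vertices $t_1$ and $t_2$ are not adjacent. Then
$e_1,e_2\geq2$. The conditions ``$u\in K$'', ``$t_1$ blocks $u$'' and
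``only $t_2$ blocks $u$'' give the shape $(4,5,6)$.

\noindent
{\bf Subcase 1b.} They are adjacent, say $t_1\to t_2$. Then
$e_1,e_2\geq1$. The arc excludes one of the four pairs of values of $t_1$
and $t_2$. If neither vertex blocks $u$ in the excluded pair, then the
branch $u\notin K$ alone is a cover. If exactly one does, then
$u\notin K$ determines the other, contrary to our assumption. So, $t_1$
and $t_2$ cannot both block $u$. The conditions ``$u\in K$'', ``only
$t_1$ blocks $u$'' and ``only $t_2$ blocks $u$'' give the shape
$(4,4+e_1,4+e_2)$. We are done unless $e_1=e_2=1$.

In that case $t_1$ has a unique in-neighbor $s$ in $H$. The vertex $s$ is
determined in both of the last two branches, and its values in them
differ. If $s$ is not the neighbor of $t_2$ outside $R$, the third branch
deletes six vertices. If $s$ has a neighbor outside $R$, then by
(\ref{either}) one of the last two branches deletes six vertices.
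Otherwise, $s$ is isolated in $D-R$, contrary to our assumption on the
first branch.

\smallskip\noindent
{\bf Case 2.} All in-degrees are at least two. Then $x\in K$ costs at
most $w_3$, for every vertex $x$. In view of the shape $(3,3)$, we may
assume that no condition $x\notin K$ lets us delete three vertices. In
particular, each vertex has at most one positive out-neighbor.

\noindent
{\bf Subcase 2a.} Some vertex $a$ has exactly one out-neighbor, $v$. The
condition $v\notin K$ lets us delete $v$ and $a$. Hence, $v$ has no
positive out-neighbor. If $v$ had a unique out-neighbor $s$, then
$s\notin K$ would let us delete $s$, $v$ and $a$. Thus, $\deg v\geq4$,
and branching on $v$ gives $(2,5)$.

\noindent
{\bf Subcase 2b.} All out-degrees are at least two, and there is a
positive arc $a\to v$. Since $a\notin K$ determines $a$ and $v$, the
vertex $v$ has no positive out-neighbor. The condition $a\in K$
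determines $N[a]\setminus\{v\}$, which has at least four vertices.
Suppose that $v$ has at most one neighbor outside $N[a]$. Then in that
branch $v$ is deleted or becomes a source or a sink, and we get $(2,5)$.
Otherwise, $v\in K$ implies $a\in K$ and determines $N[a]\cup N[v]$.
Branching on $v$ then gives $(1,7)$.

\noindent
{\bf Subcase 2c.} All out-degrees are at least two, and $D$ is negative.
A vertex of degree at least six gives $(1,7)$. If there is none, we take
a vertex whose in-degree does not exceed its out-degree. It has exactly
two in-neighbors. Every kernel contains one of these three vertices,
which gives $(5,5,5)$.

\smallskip
Each appeal to an assumption above exhibits the inference that would
violate it. So, a cover can be found in polynomial time.

To see that the bound is attained, we consider the program
\[
a\lar\n(b),\qquad b\lar c,\qquad c\lar\n(a).
\]
Its stable models are $\{a\}$ and $\{b,c\}$. The disjoint union of $k$
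copies of this program and $d$ dual pairs has $n=3k+2d$ atoms and
$2^{k+d}=2^{(n+d)/3}$ stable models. Theorem \ref{main1} follows.

\section{Purely negative programs}
\label{neg}

We will now prove a stronger bound for the class $\PN$.

\begin{theorem}
\label{main2}
A program in $\PN$ with $n$ atoms has at most $4^{n/7}$ stable models,
and they can be listed in time $O^*(4^{n/7})$. The same bounds hold for
the kernels of a negative graph with $n$ vertices.
\end{theorem}

In this section and the next one, all graphs are negative. Thus, $v\in K$
determines $N[v]$. We start with a lemma that is used in both sections.

\begin{lemma}
\label{low}
Let $\lambda\in\{4^{1/7},3^{1/6}\}$ and let $\rho=w_3+w_5$, so that
$w_1<2w_4<\rho<1$.
\begin{enumerate}
\item[(i)] A graph with a sink, or with a vertex of in-degree at most
one, has a cover of cost at most $\rho$.
\item[(ii)] For a set $C$ of vertices, the condition
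$K\cap C\neq\emptyset$ costs at most $w_1$ if $|C|\leq1$, and at most
$\rho$ if $|C|=2$.
\end{enumerate}
\end{lemma}
Proof: (i) We may assume that there is no source and no sink. Let $u$ be
the only in-neighbor of $v$. Exactly one of them is in $K$. If
$\deg u+\deg v\geq6$, this gives the shape $(3,5)$ or $(4,4)$. Otherwise,
$u$ has at most two in-neighbors.

Suppose it has two. Then $v$ is the only out-neighbor of $u$, and $v$ has
a unique out-neighbor $s$. If $s\notin K$, we delete $s$ and then the
sinks $v$ and $u$. If $s\in K$, then $u\in K$. This is impossible when
$s\to u$, and it determines five vertices otherwise. The shape is
$(3,5)$.

Suppose that $u$ has a unique in-neighbor $t$. Then $v\in K$ if and only
if $t\in K$. If $v\to t$, no kernel contains $v$, and the cost is at most
$w_1$. Otherwise, $v\in K$ determines $v$, $u$, $t$ and all in-neighbors
of $t$. The condition $v\notin K$ determines $v$, $u$ and $t$, and also
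the in-neighbor of $t$ if there is only one. The shape is $(3,5)$ or
$(4,4)$.

(ii) The first claim is clear. For the second, either (i) applies, or
both vertices of $C$ have degree at least three and the cost is at most
$2w_4$. \hfill$\Box$

\smallskip
We call a vertex {\em pending} in a branch if it has been fixed outside
$K$, and so have all its deleted in-neighbors. For instance, after we fix
$v\in K$ and delete $N[v]$, each in-neighbor of $v$ is pending. A kernel
that follows the branch contains one of the remaining in-neighbors of a
pending vertex. By Lemma \ref{low}, the cost of the branch can be
multiplied by $\rho$ if at most two of them remain, and by $w_1$ if at
most one does.

For the rest of the section, $\lambda=4^{1/7}$. Rounded up, the numbers
$w_1,\ldots,w_9$ are
\[
.8204,\ \ .6730,\ \ .5521,\ \ .4529,\ \ .3715,\ \ .3048,\ \ .25,\ \
.2051,\ \ .1683.
\]
Hence, the shapes $(1,9)$, $(2,6)$, $(3,8,8)$, $(4,7,7)$, $(5,5,7)$,
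$(5,6,6)$, $(5,8,8,8)$, $(6,7,8,8)$ and $(7,7,7,7)$ have cost at most
$1$. In addition,
\begin{equation}
\label{num}
w_5+\rho(w_5+w_6)<1\qquad\mbox{and}\qquad w_6+2w_7+\rho w_8<1.
\end{equation}

Let $D$ be a nonempty graph. We will describe several covers of cost at
most $1$, each of which can be found in polynomial time if present. We
assume that none is present in $D$ and derive a contradiction. A vertex
has {\em type} $\ty ij$ if its in-degree is $i$ and its out-degree is
$j$. By Lemma \ref{low} and the shape $(1,9)$, all types in $D$ satisfy
$i\geq2$, $j\geq1$ and $i+j\leq7$.

\smallskip\noindent
{\bf Claim 1.} {\em If $v$ is the only out-neighbor of $u$, then
$\deg v\leq4$. A vertex of out-degree two has at most one out-neighbor of
degree seven.}

A vertex becomes a sink once its out-neighbors are fixed outside $K$. So,
a violation gives the shape $(2,6)$ or $(3,8,8)$, respectively.

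\smallskip\noindent
{\bf Claim 2.} {\em A vertex $v$ of type $\ty2j$, $j\geq2$, has an
in-neighbor of out-degree one.}

Suppose not. Let $a$ and $b$ be its in-neighbors, with
$4\leq\deg a\leq\deg b$. Every kernel contains $v$, $a$ or $b$. By the
shapes $(5,6,6)$ and $(5,5,7)$, the vertex $a$ has type $\ty22$ and
$\deg b\leq5$.

If $a$ and $b$ are not adjacent, we use the conditions ``$v\in K$'',
``$a\in K$'' and ``$b\in K$, $a\notin K$''. The vertex $a$ is pending in
the first and the third. The costs are at most $\rho w_5$, $w_5$ and
$\rho w_6$, and (\ref{num}) applies. The same estimates hold if $a\to b$
and $\deg b=5$. If $\deg b=4$, we may exchange $a$ and $b$. So, we may
assume that $b\to a$.

Let $c$ be the other in-neighbor of $a$. Then $v\in K$ implies $c\in K$,
and so it costs at most $w_6$. By the shape $(5,6,6)$, the vertex $b$ has
type $\ty22$. Its out-neighbors are $a$ and $v$. By the shape $(5,5,7)$,
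we have $c\notin N[v]$, $\deg v=4$ and $N(c)\subseteq N(v)$. Neither $a$
nor $b$ is an in-neighbor of $c$. Thus, the two out-neighbors of $v$ are
in-neighbors of $c$.

If $c\to b$, then $a\in K$ leaves $b$ pending with at most one
in-neighbor. Otherwise, $a$ is the only out-neighbor of $c$, and $b\in K$
leaves $c$ as a sink. Either way we get $(5,6,6)$, which proves the
claim.

\smallskip
By Claims 1 and 2, every vertex of in-degree two has type $\ty21$ or
$\ty22$. Let $A$ be the set of vertices of type $\ty22$ or $\ty32$, and
let $B$ be the set of vertices of type $\ty34$.

\smallskip\noindent
{\bf Claim 3.} {\em Every vertex of type $\ty33$ or $\ty34$ has an
in-neighbor in $A$.}

By the shape $(7,7,7,7)$, it has an in-neighbor of degree at most five.
By Claim 1, that in-neighbor has out-degree at least two, so it lies in
$A$.

\smallskip
We now count arcs. A vertex of type $\ty ij$ with $i>j$ has {\em deficit}
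$i-j$. Let $\Delta$ be the sum of all deficits. The only possible type
with $j>i$ is $\ty34$. Hence, $\Delta=|B|$. If $e$ is the number of arcs
from $A$ to $B$, then Claims 3 and 1 give $|B|\leq e\leq|A|$.

Next, we map each vertex of type $\ty32$ to itself, and each vertex of
type $\ty22$ to an in-neighbor of out-degree one. This is an injection
from $A$ to the vertices with a deficit. So, $|A|\leq\Delta$, and all
these inequalities are equalities. It follows that:
\begin{enumerate}
\item[(a)] each vertex of $A$ has exactly one out-neighbor in $B$, and
each vertex of $B$ has exactly one in-neighbor in $A$;
\item[(b)] the only possible types are $\ty21$, $\ty22$, $\ty32$, $\ty33$
and $\ty34$;
\item[(c)] the arcs leaving the vertices of type $\ty21$ match them
bijectively with the vertices of type $\ty22$.
\end{enumerate}

Let $v\in B$ have in-neighbors $a\in A$, $b$ and $c$. By (a), (b) and
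Claim 1, both $b$ and $c$ have type $\ty33$ or $\ty34$. Suppose that $a$
has type $\ty32$. If $b$ and $c$ are not adjacent, the conditions
``$a\in K$'', ``$b\in K$'', ``$c\in K$, $b\notin K$'' and ``$v\in K$''
give $(6,7,8,8)$. If they are adjacent, $v\in K$ leaves one of them
pending with at most two in-neighbors, and (\ref{num}) applies. So, by
(a), there is no vertex of type $\ty32$.

By (c) and the shape $(4,7,7)$, each vertex of type $\ty21$ has an
in-neighbor in $A$. There are $|A|$ such vertices, and exactly $|A|$ arcs
start in $A$ and do not end in $B$. Thus, all these arcs end in vertices
of type $\ty21$. By Claim 3, there is no vertex of type $\ty33$.

Since $D$ is nonempty, so is $B$. A vertex of $B$ now has one in-neighbor
of type $\ty22$ and two in $B$. This gives the shape $(5,8,8,8)$, a
contradiction. Theorem \ref{main2} follows by Propositions \ref{transl}
and \ref{rec}.

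\section{Sparse purely negative programs}
\label{sparse}

We call a 2-program {\em sparse} if, for every set $X$ of atoms, at most
$2|X|$ clauses involve two distinct atoms of $X$. This is so if each atom
heads at most two clauses, or if each atom occurs in at most two bodies,
or if each atom occurs in at most four clauses.

\begin{theorem}
\label{main3}
A sparse program in $\PN$ with $n$ atoms has at most $3^{n/6}$ stable
models. The bound is attained whenever $6$ divides $n$.
\end{theorem}

In this section $\lambda=3^{1/6}$, so $w_6=1/3$. Rounded up,
$w_1,\ldots,w_8$ are
\[
.8327,\ \ .6934,\ \ .5774,\ \ .4808,\ \ .4004,\ \ .3334,\ \ .2776,\ \
.2312.
\]
We set $\gamma=2w_4<.9616$ and note that $\gamma w_2=2/3$. We need two
sharper forms of Lemma \ref{low}.

\begin{lemma}
\label{gam}
In graphs with in-degrees at most two, Lemma \ref{low} holds with
$\gamma$ in place of $\rho$.
\end{lemma}
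Proof: We use induction on the number of vertices. Only the three
occurrences of the shape $(3,5)$ in the proof of Lemma \ref{low} need
attention. In the first and the third, the branch of cost $w_3$ leaves a
pending vertex. In the second, either $s\to u$ and the other branch is
dropped, or deleting $s$, $v$ and $u$ leaves an out-neighbor of $s$ with
in-degree at most one. So, the cost is always at most
$\gamma w_3+w_5<\gamma$. \hfill$\Box$

\smallskip
In such graphs, every pending vertex therefore saves a factor $\gamma$.
In particular, $x\in K$ costs at most $\gamma w_{\deg x+1}$ unless $x$ is
a source.

\begin{lemma}
\label{indep}
Let $H$ be a graph in whose branches every pending vertex saves a factor
$\theta\leq1$. If $x_1$ and $x_2$ are distinct nonadjacent vertices of
$H$, then the condition $K\cap\{x_1,x_2\}\neq\emptyset$ costs at most
$\max\{w_1,\theta w_3+w_6\}$.
\end{lemma}
Proof: We may assume that $H$ has no source and no sink, and that
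$\deg x_1\leq\deg x_2$. We use the conditions ``$x_1\in K$'' and
``$x_2\in K$, $x_1\notin K$''. If $\deg x_1\geq3$, they cost at most
$\theta(w_4+w_5)\leq\theta w_3+w_6$ in total.

Otherwise, $x_1$ has a unique in-neighbor $u$. The first condition costs
at most $\theta w_3$. The second implies $u\in K$. So, it is impossible,
or it determines $N[x_2]\cup N[u]$, which has at least five vertices. We
are done unless it has exactly five, that is, unless $\deg x_2=2$ and
$N(u)\subseteq N(x_2)\cup\{x_1\}$.

In that case $x_2\in K$ implies $u\in K$, and so $x_1\notin K$. Hence,
the first condition implies $x_2\notin K$. By symmetry, it also is
impossible or determines five vertices. The total cost is at most
$2w_5<w_1$. \hfill$\Box$

\smallskip
Let $D$ be a nonempty graph in which every $k$ vertices span at most $2k$
arcs. We will find a cover of cost at most $1$. By Lemma \ref{low}, we
may assume that $D$ has no sink and that all in-degrees are at least two.
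Then they all equal two, and Lemma \ref{gam} applies to $D$ and its
subgraphs.

We may also assume that
\begin{equation}
\label{ones}
\mbox{no arc joins two vertices of out-degree one.}
\end{equation}
Indeed, let $u\to u'\to s$, where $u$ and $u'$ have out-degree one. If
$s\notin K$, we delete all three vertices. If $s\in K$, we delete $N[s]$.
Then either $u$ is a sink, or $u$ has been deleted and $u'$ is pending
with at most one in-neighbor. The shape is $(3,5)$.

\smallskip\noindent
{\bf Case 1.} The two in-neighbors of each vertex are nonadjacent. We
claim that every pending vertex saves a factor $w_1$, and we use
induction on the number of remaining vertices. The claim is clear if at
most one in-neighbor remains. Otherwise, it follows from Lemma
\ref{indep} with $\theta=w_1$, since $w_4+w_6<w_1$.

Thus, if $x$ has out-degree $j_x$, then $x\in K$ costs at most
$w_{j_x+4}$. Each vertex $v$ gives a cover, since every kernel contains
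$v$ or one of its in-neighbors. The costs of all these covers add up to
at most
\[
\sum_x (j_x+1)w_{j_x+4}\ \leq\ \sum_x \bigl(1+0.15(j_x-2)\bigr)
\ =\ |V(D)|.
\]
Here we used that $(j+1)w_{j+4}$ is at most $0.81$, $1$ and $1.12$ for
$j=1,2,3$, and at most $1.16$ for $j\geq4$. So, one of the covers costs
at most $1$.

\smallskip\noindent
{\bf Case 2.} Some vertex $v$ has in-neighbors $a$ and $b$ with $b\to a$.
Let $c$ be the other in-neighbor of $a$. Then $v\in K$ implies $c\in K$.
If $c$ and $v$ are adjacent, no kernel contains $v$ and we are done. So,
we assume that they are not.

The condition $c\notin K$ determines $c$ and $v$. If $a$ has out-degree
one, it then becomes a sink, and by (\ref{ones}) branching on $c$ gives
$(3,5)$. So, we may assume that $\deg a\geq4$. Clearly, $\deg b\geq4$,
too.

The condition $c\notin K$ leaves $a$ with in-degree one, and so it costs
at most $\gamma w_2=2/3$. We are done if $c\in K$ costs at most $w_6$. We
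assume that it does not. In particular, $\deg c\leq4$.

\noindent
{\bf Subcase 2a.} $\deg c=4$. By our assumption, $v$ is neither a source
nor a sink of $D-N[c]$. Hence, $b$ and some out-neighbor of $v$ lie
outside $N[c]$. The condition $v\in K$ deletes $N[v]\cup N[c]$, which has
at least eight vertices, and leaves $b$ pending. The conditions $a\in K$,
$b\in K$ and $v\in K$ cost at most $\gamma(2w_5+w_8)<1$ in total.

\noindent
{\bf Subcase 2b.} $\deg c=3$ and $b\to c$. If $a\notin K$, we delete $a$
and the sink $c$, leaving $v$ with in-degree one. If $a\in K$, then $c$
is pending with at most one in-neighbor. The cost is at most
$\gamma w_2+w_6=1$.

\noindent
{\bf Subcase 2c.} $\deg c=3$ and $b$ is not an in-neighbor of $c$. Since
$a$ is the only out-neighbor of $c$, the vertices $b$ and $c$ are not
adjacent. Let $y_1$ and $y_2$ be the in-neighbors of $c$. The condition
$v\in K$ determines $v,c,a,b,y_1,y_2$ and leaves $b$ pending. The
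condition $b\in K$ lets us delete $N[b]$ and the sink $c$, and leaves the
in-neighbors of $b$ pending. So, each of the two costs at most
$\gamma w_6$.

Suppose that $y_1$ and $y_2$ are not adjacent. The condition $a\in K$
leaves $c$ pending. By Lemma \ref{indep} with $\theta=\gamma$, the total
cost is at most
\[
2\gamma w_6+w_5(\gamma w_3+w_6)<1.
\]
Suppose that $y_1\to y_2$, and let $z$ be the other in-neighbor of $y_2$.
Then $c\in K$ implies $z\in K$. If $z=v$, then $c\in K$ costs at most
$w_6$, contrary to our assumption. So, $v\in K$ is impossible or
determines $z$ as a seventh vertex. The total cost is at most
$\gamma(w_5+w_6)+w_7<1$.

\smallskip
The upper bound of Theorem \ref{main3} now follows from Propositions
\ref{transl} and \ref{rec}. It is attained by disjoint copies of the
program $S_6$ of \cite{lt02}. That program has the clauses
$a_{i+1}\lar\n(a_i)$ and $a_{i+2}\lar\n(a_i)$, with indices modulo $6$.
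It is sparse and has three stable models.

\section{Programs without short cycles}
\label{girth}

Disjoint negative cycles of an even length $g$ have only $2^{n/g}$ stable
models. We will show that a base bounded away from $1$ is nevertheless
possible for every $g$.

\begin{theorem}
\label{main4}
For every sufficiently large $n$ there is a program in $\PN$ with $n$
atoms and at least $1.076^n$ stable models, in which each atom heads at
most five clauses and every directed cycle of the dependency graph has
length at least $\frac13\log_2 n$.
\end{theorem}

Gadouleau and Riis \cite{gr11} constructed networks of linear functions
with many fixed points and no short cycles. Here we have only one kind of
gate, and the degrees are bounded. The clauses we use are a Boolean form
of the message-passing equations for matchings (see \cite{zm06}).

We need two results on undirected graphs. Erd\H os and Sachs \cite{es63}
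proved that for every $g\geq3$ there is a 6-regular graph with at most
$5^g$ vertices and no cycle shorter than $g$. Schrijver \cite{sch98}
proved that a $k$-regular bipartite graph with $2h$ vertices has at least
$((k-1)^{k-1}/k^{k-2})^h$ perfect matchings.

\smallskip\noindent
Proof of Theorem \ref{main4}: Let $g=\lceil\frac13\log_2n\rceil$. Let $G$
be the bipartite double cover of a graph given by the first result. It is
6-regular, has $2h$ vertices for some $h\leq5^g$, and has no cycle
shorter than $g$.

We define a program $Q$ with an atom $x_{uv}$ for each ordered pair of
adjacent vertices of $G$. There are $12h$ such atoms. For each path
$u,v,w$ in $G$ with $u\neq w$, the program has the clause
\[
x_{vw}\lar\n(x_{uv}).
\]
Each atom heads five clauses. A directed cycle of the dependency graph
gives a closed walk in $G$ of the same length that never immediately
reverses an edge. Such a walk contains a cycle of $G$, so its length is
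at least $g$. In particular, $Q\in\PN$.

Let $F$ be a perfect matching of $G$, and let
$M_F=\{x_{vw}\colon vw\notin F\}$. The reduct of $Q$ with respect to
$M_F$ consists of the facts $x_{vw}$ for which $v$ is matched to a vertex
other than $w$. These are exactly the atoms of $M_F$. So, $M_F$ is
stable. By Schrijver's theorem, $Q$ has at least $\beta^{12h}$ stable
models, where
\[
\beta=(5^5/6^4)^{1/12}>1.076.
\]
Since $12h=O(n^{0.78})$, disjoint copies of $Q$ can use all but $o(n)$ of
the $n$ atoms. We make the other atoms facts. The resulting program has
at least $\beta^{n-o(n)}$ stable models. \hfill$\Box$

\smallskip
The cycle length in Theorem \ref{main4} is optimal up to a factor
$O(\log\log n)$. By a theorem of Seymour \cite{sey95}, if all directed
cycles have length at least $g$, then some set of
$O((n/g)\log n\log\log n)$ vertices meets them all. A supported model is
determined by its restriction to such a set. Hence, exponentially many
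stable models are possible only when $g=O(\log n\log\log n)$.

\section{Discussion and conclusions}

We determined the effect of excluding dual clauses from 2-programs. The
base of the worst-case number of stable models drops from $3^{1/3}$ to
exactly $2^{1/3}$, and our listing algorithm is optimal up to a
polynomial factor. For programs that are also purely negative and sparse,
the base is exactly $3^{1/6}$. Excluding all cycles up to any fixed
length cannot bring the base below $1.076$, even for purely negative
2-programs.

For the whole class $\PN$, we narrowed the gap left in \cite{lt02,gl19}
but did not close it. The base lies between $3^{1/6}\approx1.2009$ and
$4^{1/7}\approx1.2190$, and we conjecture that the lower value is
correct. The proof of Theorem \ref{main3} does not extend directly,
because a pending vertex with three in-neighbors may save nothing. For
instance, every kernel of the graph of $S_6$ meets $\{a_0,a_1,a_2\}$.

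It also remains open to what limit the base tends as longer and longer
cycles are excluded. We know of no purely negative 2-programs that give a
limit larger than $(5^5/6^4)^{1/12}$.

\begin{thebibliography}{10}

\bibitem{ars14}
J.~Aracena, A.~Richard, and L.~Salinas.
Maximum number of fixed points in AND-OR-NOT networks.
{\em J. Comput. System Sci.}, 80:1175--1190, 2014.

\bibitem{dmp97}
Y.~Dimopoulos, V.~Magirou, and C.~H. Papadimitriou.
On kernels, defaults and even graphs.
{\em Ann. Math. Artif. Intell.}, 20:1--12, 1997.

\bibitem{es63}
P.~Erd\H os and H.~Sachs.
Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl.
{\em Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe},
12:251--257, 1963.

\bibitem{gr11}
M.~Gadouleau and S.~Riis.
Graph-theoretical constructions for graph entropy and network coding
based communications.
{\em IEEE Trans. Inform. Theory}, 57, 2011. arXiv:1010.2619.

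\bibitem{gl19}
S.~Gaspers and R.~Li.
Enumeration of preferred extensions in almost oriented digraphs.
In {\em Proceedings of MFCS 2019}. arXiv:1907.01006.

\bibitem{gl88}
M.~Gelfond and V.~Lifschitz.
The stable model semantics for logic programming.
In {\em Proceedings of ICLP/SLP 1988}, pages 1070--1080. MIT Press, 1988.

\bibitem{lt02}
Z.~Lonc and M.~Truszczy\'nski.
Computing stable models: worst-case performance estimates.
In {\em Proceedings of ICLP 2002}. arXiv:cs/0205013.

\bibitem{sch98}
A.~Schrijver.
Counting 1-factors in regular bipartite graphs.
{\em J. Combin. Theory Ser. B}, 72:122--135, 1998.

\bibitem{sey95}
P.~D. Seymour.
Packing directed circuits fractionally.
{\em Combinatorica}, 15:281--288, 1995.

\bibitem{zm06}
L.~Zdeborov\'a and M.~M\'ezard.
The number of matchings in random graphs.
{\em J. Stat. Mech.}, P05003, 2006.

\end{thebibliography}

\end{document}
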